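\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\UniOPS}{\textsc{UniOPS}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\TV{\mathrm{TV}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cZ{\mathcal{Z}}

\title{One Posterior Sample Is a Universal Private Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one sample from a Bayesian posterior can replace any differentially private (DP) algorithm for i.i.d.\ data on a finite domain $\cZ$, and we determine the cost up to a logarithmic factor. We construct a single model whose tempered posterior sample is an $\epsilon$-DP distribution $Q$ over records. With high probability, every DP algorithm that reads $n$ records and has a $k$-bit description has nearly the same output distribution on data from $Q$ as on data from the population. This needs $\tilde O\big((n^2\log^2|\cZ|+nk\log|\cZ|)/\epsilon\big)$ records and no assumption on the population. The algorithms need not even be DP: per-instance privacy for the participants of a typical sample is enough. We also prove that the quadratic cost is unavoidable. There is a yes/no problem that pure DP solves with $n$ records, but for which $\epsilon$-DP posterior sampling needs $\Omega(n^2\log|\cZ|/\epsilon)$ records, whatever the prior and the loss, and even with many adaptive rounds.
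\end{abstract}

\section{Introduction}

Algorithms that satisfy differential privacy \citep{dmns} are usually designed one problem at a time. Posterior sampling is an appealing exception. The curator chooses a prior $\pi$ and a loss $\ell$, and releases one draw from
\begin{equation}\label{eq:ops}
p(d\theta\mid z_1,\dots,z_N)\ \propto\ \pi(d\theta)\,\exp\Big(-\sum_{i=1}^N\ell(\theta,z_i)\Big).
\end{equation}
This One-Posterior-Sample (OPS) mechanism is DP whenever the loss is bounded \citep{dnmr,wfs}.

\citet{wang} made OPS the main example of an approach that fixes the algorithm first and measures its privacy afterwards. His per-instance differential privacy (pDP) is the loss of one individual relative to one data set. For linear regression he showed that OPS is statistically efficient and has small pDP on well-behaved data. He then obtained a DP algorithm by identifying, and privately enforcing, the property of the data that keeps the pDP small. Both steps rely on the algebra of least squares. They suggest a broader question:
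\begin{center}
\textsf{``How much of private data analysis can be done with one posterior sample?''}
\end{center}

There is good reason to expect a limited answer. The exponential mechanism expresses every pure DP algorithm \citep{mt}, but only because its score may be any function of the entire data set. The score in \eqref{eq:ops} looks at one record at a time. A general algorithm can compare records, compute a matching among them, or solve a system of equations that they define. Moreover, a general statistical task comes with no loss function that tells good answers from bad ones.

We prove that posterior sampling is nevertheless universal. Our results are as follows.
\begin{enumerate}
\item \textbf{Universality.} Every statistical task on a finite domain $\cZ$ that is solvable from $n$ records under $(1,o(1/n))$-DP is solvable by one $\epsilon$-DP posterior sample from $\tilde O(n^2\log^2|\cZ|/\epsilon)$ records (Corollary~\ref{cor:task}). The same holds if the original algorithm only gives pDP to the participants of a typical sample.
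\item \textbf{One sample for all analyses.} The model need not know which task will be posed. A single posterior sample gives synthetic data on which every such algorithm behaves almost as it does on real data, at a cost linear in the length of its description (Theorem~\ref{thm:main}). In particular, the sample size for $q$ arbitrary private analyses grows like $\log q$ (Corollary~\ref{cor:many}).
\item \textbf{Optimality.} For some yes/no task, posterior sampling needs $\Omega(n^2\log|\cZ|/\epsilon)$ records (Theorem~\ref{thm:lower}). So the exponent $2$ is exact, and the dependence on the domain cannot be removed. The theorem also covers unbounded losses, approximate DP and adaptive rounds.
\end{enumerate}

These results concern sample complexity. Our sampler is not computationally efficient, and a method tailored to a specific problem may need far fewer records. A gap of one logarithmic factor remains between the upper and lower bounds.

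\subsection{Symbols and notations}
Records belong to a finite set $\cZ$ with $|\cZ|\ge2$. Data sets are multisets. We write $[Z,z]$ for $Z$ with $z$ added and $Z_{-i}$ for $Z$ with its $i$th record removed. Two data sets are adjacent if they differ by one addition or removal. The curator's data set is $S$, its size is $N$, and its empirical distribution is $\hat S$.

An \emph{algorithm of size $n$} assigns a probability distribution $\cA(Z)$, on some measurable space, to every data set $Z$ of size $n$ or $n-1$. It is meant to be run on $n$ records, and its behavior on $n-1$ records serves only to measure privacy. An algorithm that depends on the order of its input can shuffle the input first. We write $\cA(P^n)$ for the law of the output on $n$ independent draws from $P$. There are finitely many inputs, so the laws $\cA(Z)$ have densities $p_Z$ with respect to a common measure. Total variation distance is $\TV$, and logarithms are natural.

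\subsection{Related work}

\paragraph{Posterior sampling and the exponential mechanism.}
The privacy of OPS is studied by \citet{dnmr}, \citet{wfs} and, recently, \citet{zl}. Its statistical efficiency in particular models is studied by \citet{fgwc} and \citet{wang}. For pure DP PAC learning, \citet{bns} show that the exponential mechanism over a suitable random set of hypotheses is optimal at constant accuracy. There the task itself supplies an additive score. The generic approximate DP learner of \citet{ds} uses weights that do not factor over records. We know of no earlier upper or lower bound on the power of \eqref{eq:ops} relative to DP for general tasks.

\paragraph{Synthetic data.}
\citet{blr} and \citet{hr} answer exponentially many linear queries privately, and \citet{ullman} extends this to convex minimization queries. Our model is built from their multiplicative updates. The principle that any distinguisher yields an update also underlies the regularity lemma of \citet{ttv}. For a yes/no test on $n$ records, a hybrid argument reduces our problem to $|\cZ|^{n-1}$ linear queries at accuracy of order $1/n$. The bound of \citet{blr} then gives order $n^4\log^2|\cZ|/\epsilon$ records, with a score that is not additive. The sharper, Hellinger-type relation between $n$-sample and one-sample distinguishers that we use has a counterpart for circuits in \citet{mpv}.

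\citet{abk} privately learn any learnable class of distributions by running a non-private learner on private synthetic data. They assume that the population comes from a learnable class. We allow any population and restrict the downstream algorithm.

\paragraph{Conversions between notions of stability.}
Data-dependent privacy can be turned into DP by testing it privately, as in \citet{wang}, \citet{rzw} and \citet{gkk}. Those conversions are built around the given algorithm and examine a neighborhood of the data set. \citet{bgh} show that DP implies perfect generalization at a nearly quadratic cost; see also \citet{gkk}. Our passage from the sample to the population is a statement of that type.

\paragraph{Proof techniques.}
Priors based on description length go back at least to \citet{bc}, and \citet{zhang} analyzes tempered posteriors. We also use the decomposition of \citet{hoeffding} and Maurey's sampling argument \citep{pisier}. Our lower bound sparsifies shared randomness in the manner of \citet{newman}.

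\section{Per-instance privacy and posterior samplers}

\begin{definition}[pDP \citep{wang}]
An algorithm $\cA$ is $(\epsilon,\delta)$-pDP for $(Z,z)$ if every event $E$ satisfies
\[
\cA([Z,z])(E)\le e^\epsilon\cA(Z)(E)+\delta
\quad\text{and}\quad
\cA(Z)(E)\le e^\epsilon\cA([Z,z])(E)+\delta .
\]
It is $(\epsilon,\delta)$-DP if this holds for all $(Z,z)$, and $\epsilon$-DP if in addition $\delta=0$.
\end{definition}

Our theorem depends on the privacy of an algorithm through one number. It is the probability mass that must be discarded so that no participant makes any outcome more than $\kappa$ times as likely.

\begin{definition}[Exposure]
Let $\cA$ have size $n$ and let $\kappa\ge1$ be an integer. For $Z$ of size $n$, let $\cA_\kappa(Z)$ be the sub-probability measure with density
\[
p^\kappa_Z=\min\{p_Z,\ \kappa p_{Z_{-1}},\dots,\kappa p_{Z_{-n}}\}.
\]
The exposure of $\cA$ under a distribution $\cD$ is $\xi_\kappa(\cA,\cD)=\E_{Z\sim\cD^n}\int(p_Z-p_Z^\kappa)$.
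\end{definition}

Exposure involves only the people in the sample, only typical samples, and only one of the two pDP inequalities.

\begin{fact}[Algorithms with small exposure]\label{fact:exposure}
Let $\cA$ have size $n$.
\begin{enumerate}
\item Suppose that with probability at least $1-\alpha$ over $Z\sim\cD^n$, $\cA$ is $(\log\kappa,\delta)$-pDP for every $(Z_{-i},z_i)$. Then $\xi_\kappa(\cA,\cD)\le\alpha+n\delta$.
\item If $\cA$ is $(1,\delta)$-DP, then $\xi_3(\cA,\cD)\le n\delta$ for every $\cD$.
\item If $\cA$ has at most $\kappa$ possible outputs, then it can be redefined on inputs of size $n-1$ so that $\xi_\kappa(\cA,\cD)=0$ for every $\cD$.
\end{enumerate}
\end{fact}
\begin{proof}
We have $p_Z-p_Z^\kappa\le\sum_i(p_Z-\kappa p_{Z_{-i}})_+$. Under $(\log\kappa,\delta)$-pDP each summand has integral at most $\delta$. This gives the first two claims. For the third, let $\cA$ output a uniformly random value on inputs of size $n-1$.
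\end{proof}

The second claim also holds for algorithms that are DP under replacement of a record: on inputs $Z$ of size $n-1$, run $\cA([Z,z_0])$ for a fixed $z_0$.

\begin{definition}[Tasks and posterior samplers]
A \emph{statistical task} is a family of distributions on $\cZ$, together with a set of correct answers for each of them. A \emph{posterior sampler} releases one draw $\theta$ from \eqref{eq:ops}, where $\pi$ and $\ell$ do not depend on the data. It solves a task with probability $p$ from $N$ records if some fixed randomized function of $\theta$ is correct with probability at least $p$ whenever $S\sim\cD^N$ and $\cD$ is in the family.
\end{definition}

We always require $\theta$ itself to be private. Otherwise $\theta$ could be a copy of the data, and the notion would be empty.

\section{A universal posterior sampler}

Fix a \emph{catalogue}: a countable set $\cC$ of algorithms, of any sizes, with numbers $k(\cA)\ge0$ such that $\sum_{\cA\in\cC}e^{-k(\cA)}\le1$. A list of $q$ algorithms can be given $k(\cA)=\log q$. We may also take all algorithms that are described by programs in a prefix-free language, with $k(\cA)$ the length of the shortest such program.

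\subsection{The model}

A \emph{tilt} is a function $u:\cZ\to[-1,1]$. For $\cA\in\cC$ of size $n$ and an integer $\kappa\ge1$, let $\nu_{\cA,\kappa}$ be the law of the following random tilt.
\begin{enumerate}
\item Draw a pool $W$ of $2n$ records, independently and uniformly from $\cZ$.
\item Independently for $j=1,\dots,r$, where $r=\kappa n$, draw a subsample $Z_j$ of $n-1$ records from $W$ without replacement, an output $y_j\sim\cA(Z_j)$, and a fair bit $\chi_j\in\{0,1\}$.
\item Draw $c$ uniformly from $\{0,\frac1n,\dots,1\}$. Draw $\lambda\in\{\pm2^{-i}:i\ge1\}$ with probability $|\lambda|/2$.
\item Let $u$ be $\lambda V$ clipped to $[-1,1]$, where
\begin{equation}\label{eq:V}
V(z)=\frac1r\sum_{j=1}^r\chi_j\,\frac{p^\kappa_{[Z_j,z]}(y_j)}{p_{Z_j}(y_j)}-c .
\end{equation}
\end{enumerate}
Each ratio in \eqref{eq:V} is a truncation of the likelihood ratio that defines the per-instance privacy loss of $z$, computed on made-up data. Put $\nu=\sum_{\cA,\kappa}e^{-k(\cA)}2^{-\kappa}\nu_{\cA,\kappa}$, and place any remaining mass on $u=0$.

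A parameter is a finite sequence of tilts, $\theta=(u_1,\dots,u_j)$. Under the prior $\pi$, the length is $j\ge0$ with probability $2^{-j-1}$ and the tilts are independent draws from $\nu$. The empty sequence describes the uniform distribution on $\cZ$. Appending a tilt $u$ to $\theta$ gives the distribution
\begin{equation}\label{eq:update}
Q_{(\theta,u)}(z)=\frac{N}{N+1}\cdot\frac{Q_\theta(z)\,e^{u(z)}}{\E_{Q_\theta}e^u}+\frac1{(N+1)|\cZ|}.
\end{equation}
Here $N$ is a public parameter. Every $Q_\theta(z)$ lies in $[e^{-\Lambda},1]$, where
\[
\Lambda=\log\big((N+1)|\cZ|\big).
\]

\begin{algorithm}[h]
\caption{\UniOPS{}: universal One-Posterior-Sample mechanism}
\begin{algorithmic}
\STATE \textbf{Input:} data set $S$, privacy parameter $\epsilon$, public parameter $N$.
\STATE 1. Set $\gamma=\epsilon/\Lambda$.
\STATE 2. Draw $\theta$ from the distribution proportional to $\pi(d\theta)\prod_{z\in S}Q_\theta(z)^\gamma$.
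\STATE \textbf{Output:} $\theta$, and hence the distribution $Q_\theta$.
\end{algorithmic}
\end{algorithm}

This is \eqref{eq:ops} with the loss $-\gamma\log Q_\theta(z)\in[0,\epsilon]$. It can also be read as an untempered posterior. With $c_\theta=\sum_zQ_\theta(z)^\gamma$, use the likelihood $Q_\theta^\gamma/c_\theta$ and a prior proportional to $c_\theta^N\pi(d\theta)$.

\subsection{The guarantee}

For distributions $P,Q$ on $\cZ$, define
\[
\Delta_{\cA,\kappa}(P,Q)=\sup_E\big|\cA_\kappa(P^n)(E)-\cA_\kappa(Q^n)(E)\big|,
\qquad
\Gamma_{P,Q}(u)=\E_Pu-\log\E_Qe^u .
\]
The first quantity measures how well the unexposed part of $\cA$ tells $P$ from $Q$. The second is the log-likelihood per record that is gained, on data from $P$, by tilting $Q$ with $u$. Our main lemma connects them.

\begin{lemma}[A private distinguisher yields a likely tilt]\label{lem:tilt}
Let $\cA$ have size $n$, and suppose that $\Delta_{\cA,\kappa}(P,Q)>\eta>0$. Put $g=\eta^2/(200n)$. Then
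\[
\nu_{\cA,\kappa}\{u:\Gamma_{P,Q}(u)\ge g\}\ \ge\ \frac{g^2}{2(n+1)\,|\cZ|^{2n}\,2^{\kappa n}} .
\]
\end{lemma}

The event $E$ that separates $P$ from $Q$ may be arbitrarily complicated, and the prior does not know it. The bound on the per-instance likelihood ratios lets us replace $E$ by its values at $\kappa n$ sampled outputs, which are the bits $\chi_j$. All these outputs can be generated from one pool of $2n$ records. For constant $\kappa$ and $\eta$, the prior therefore has to guess only $O(n\log|\cZ|)$ bits in order to gain $\Omega(1/n)$ per record. The ratio of these two numbers is the source of the factor $n^2$.

\begin{theorem}[Universality of OPS]\label{thm:main}
Let $0<\epsilon\le1$ and $0<\beta<1$. For $\cA\in\cC$ of size $n$ and an integer $\kappa\ge1$, put
\[
\eta(\cA,\kappa)=35\sqrt{\frac{n\Lambda\,\big[\,n(\Lambda+\kappa)+k(\cA)+\log(1/\beta)\,\big]}{\epsilon N}} .
\]
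\begin{enumerate}
\item \textbf{Privacy.} \UniOPS{} is $\epsilon$-DP.
\item \textbf{Every data set.} Fix any $S$ of size $N$. With probability at least $1-\beta$ over $\theta$, simultaneously for all $\cA\in\cC$ and all $\kappa$,
\[
\TV\big(\cA(Q_\theta^n),\cA(\hat S^n)\big)\le\xi_\kappa(\cA,\hat S)+\eta(\cA,\kappa).
\]
\item \textbf{Every population.} Let $\cD$ be any distribution on $\cZ$. With probability at least $1-\beta$ over $S\sim\cD^N$ and $\theta$, simultaneously for all $\cA\in\cC$ and all $\kappa$,
\[
\TV\big(\cA(Q_\theta^n),\cA(\cD^n)\big)\le\xi_\kappa(\cA,\cD)+2\eta(\cA,\kappa).
\]
\end{enumerate}
\end{theorem}

The proofs of the lemma and the theorem are in Appendix~\ref{app:proofs}. Two special cases are worth stating.

\begin{corollary}[Any private task]\label{cor:task}
Suppose that an algorithm $\cA$ of size $n$ solves a task with probability $p$, and that $\xi_\kappa(\cA,\cD)\le\xi$ for every distribution $\cD$ of the task. Let $0<\epsilon,\alpha\le1$. Then an $\epsilon$-DP posterior sampler solves the task with probability $p-\xi-\alpha$ from
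\[
N=O\Big(\frac{n^2L(L+\kappa)}{\epsilon\alpha^2}\Big)\ \text{ records, where }\ L=\log\frac{2n\kappa|\cZ|}{\epsilon\alpha}.
\]
\end{corollary}
\begin{proof}
Take $\cC=\{\cA\}$, $k(\cA)=0$ and $\beta=\alpha/2$. With a large enough constant in $N$ we have $\Lambda=O(L)$ and $2\eta(\cA,\kappa)\le\alpha/2$. Run $\cA$ on $n$ draws from $Q_\theta$.
\end{proof}

\begin{corollary}[Many private analyses]\label{cor:many}
Let $\cA_1,\dots,\cA_q$ be $(1,\delta)$-DP algorithms of size $n$, and let $0<\epsilon\le1$ and $0<\alpha<1$. For every $\cD$, one $\epsilon$-DP posterior sample from
\[
N=O\Big(\frac{nL\,(nL+\log q)}{\epsilon\alpha^2}\Big)\ \text{ records, where }\ L=\log\frac{4n|\cZ|\log(2q)}{\epsilon\alpha},
\]
satisfies $\max_j\TV(\cA_j(Q_\theta^n),\cA_j(\cD^n))\le n\delta+\alpha$ with probability at least $1-\alpha$.
\end{corollary}
\begin{proof}
Take $k(\cA_j)=\log q$, $\kappa=3$ and $\beta=\alpha$, and use Fact~\ref{fact:exposure}.
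\end{proof}

\paragraph{A pDP to DP conversion with no test.}
The curator never runs $\cA$ on the real data and never computes its pDP. If $\cA$ happens to protect the participants of a typical sample from $\cD$, then its output distribution is reproduced under pure DP. The bound holds for all $\kappa$ at once, so it adapts to the per-instance losses that $\cA$ actually has.

\paragraph{Reuse.}
An analyst may inspect $Q_\theta$, then choose an algorithm from the catalogue, and run it as often as desired. This costs no further privacy, and the accuracy bound still applies. By contrast, running $q$ arbitrary DP algorithms under advanced composition \citep{drv} costs a factor of $\sqrt q$. By the third part of Fact~\ref{fact:exposure}, the guarantee also covers hypothesis tests that were not designed to be private.

\paragraph{The exposure term cannot be dropped.}
An algorithm that publishes one random record has $\cA(\cD^n)=\cD$. Reproducing this law would mean learning an arbitrary $\cD$ in total variation, which takes $\Omega(|\cZ|)$ records. In general $Q_\theta$ is far from $\cD$. The theorem says that private algorithms cannot notice.

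\section{Case study: detecting linked records}

We now show that the quadratic cost belongs to posterior sampling itself, and not to our choice of model. The lower bound holds for a larger class of mechanisms.

\begin{definition}[Adaptive posterior sampler]
A \emph{$T$-round posterior sampler} releases $\theta_1,\dots,\theta_T$. Each $\theta_t$ is drawn from \eqref{eq:ops}, with a $\sigma$-finite prior and a loss in $(-\infty,\infty]$ that may depend measurably on $\theta_1,\dots,\theta_{t-1}$. The normalizing constants must be finite and positive. The sampler is \emph{$(\epsilon,\delta)$-private} if the whole transcript is $(\epsilon,\delta)$-DP, and so is each round for each fixed history. These conditions are required only on data sets of size at most $N$.
\end{definition}

The class contains exponential mechanisms with additive scores. It also contains the Gaussian mechanism for a sum $\sum_if(z_i)$, which has the prior $\mathcal N(0,\sigma^2I)$ and the loss $-\langle\theta,f(z)\rangle/\sigma^2$. Hence it contains Gaussian perturbation of sufficient statistics and full-batch noisy gradient descent.

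The hard task asks whether a population contains linked records. Fix disjoint sets $\cZ_1,\cZ_2\subset\cZ$, a public bipartite graph $G$ between them, and an integer $M$. The population is uniform on an unknown list $a_1,\dots,a_M\in\cZ_1$, $b_1,\dots,b_M\in\cZ_2$. The two cases are:
\begin{description}
\item[Yes.] Every pair $(a_i,b_i)$ is an edge of $G$.
\item[No.] None of the pairs $(a_i,b_j)$ is an edge of $G$.
\end{description}

\begin{theorem}[The quadratic cost is necessary]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge200$, $T\ge1$, $0<\epsilon\le1$ and $\delta\ge0$, and suppose that
\[
J:=\min\{|\cZ|,1/\delta\}\ \ge\ (nT/\epsilon)^C .
\]
Then $G$ and $M$ can be chosen so that both of the following hold.
\begin{enumerate}
\item A $1$-DP algorithm solves the task with probability $0.9$ from $n$ records.
\item Every $(\epsilon,\delta)$-private $T$-round posterior sampler that solves it with probability $2/3$ needs
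\[
N\ \ge\ \frac{n^2\log J}{C\epsilon}\ \text{ records.}
\]
\end{enumerate}
\end{theorem}

A general algorithm sees a linked pair after about $\sqrt M$ draws. A posterior sampler interacts with $a_i$ and $b_i$ only through a product of one function of $a_i$ and one function of $b_i$. We show that such products cannot recognize an edge of a random graph until the records have been repeated about $\log J/\epsilon$ times.

Take $T=1$, $\delta=0$ and $|\cZ|\ge(n/\epsilon)^C$. Consider all tasks that a $1$-DP algorithm solves with probability $0.9$ from $n$ records. Let $N^*$ be the largest number of records that $\epsilon$-DP posterior sampling needs to solve one of them with probability $2/3$. Corollary~\ref{cor:task} and Theorem~\ref{thm:lower} give
\[
\Omega\Big(\frac{n^2\log|\cZ|}{\epsilon}\Big)\ \le\ N^*\ \le\ O\Big(\frac{n^2\log^2|\cZ|}{\epsilon}\Big).
\]

\section{Concluding discussion}

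On a finite domain, one posterior sample can do whatever a private algorithm can do with i.i.d.\ data. The worst-case price is a squaring of the sample size. Per-instance privacy enters this result twice. It determines which algorithms are reproduced, and its likelihood ratios are the features from which the prior is built.

Three questions remain. The first is whether the right power of $\log|\cZ|$ is one or two. The second is whether samplers with $\delta>0$ can be universal on infinite domains, where our lower bound gives only $n^2\log(1/\delta)/\epsilon$. The third concerns computation. If one-way functions exist, private synthetic data cannot be generated in polynomial time even for two-way marginals \citep{uv}, so an efficient version for all catalogues should not be expected. It would be useful to find broad catalogues for which the posterior can be sampled efficiently.

\appendix

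\section{Proofs of technical results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Choose an event $E$ with $|\cA_\kappa(P^n)(E)-\cA_\kappa(Q^n)(E)|>\eta$. In particular $\eta<1$. The function $\phi(Z)=\cA_\kappa(Z)(E)$ is symmetric and takes values in $[0,1]$.

\paragraph{Choosing a mixture.}
Let $P_t=(1-t)Q+tP$ and $f(t)=\E_{P_t^n}\phi$. By symmetry,
\[
f'(t)=n\,(\E_P-\E_Q)\phi_t,\qquad\text{where }\ \phi_t(z)=\E_{Z\sim P_t^{n-1}}\phi([Z,z]).
\]
We have $\int_0^1|f'|>\eta$ and $\int_0^1(t(1-t))^{-1/2}dt=\pi$. So there is $t\in(0,1)$ such that, with $s=\sqrt{t(1-t)}$,
\begin{equation}\label{eq:slope}
|f'(t)|\ge\frac{\eta}{\pi s}.
\end{equation}
Fix this $t$. Since $|f'|\le n$, we get $s\ge\eta/(\pi n)$. Since $\min\{t,1-t\}\ge s^2$, we also have $P+Q\le P_t/s^2$ pointwise.

\paragraph{A planted tilt.}
Change the procedure that defines $\nu_{\cA,\kappa}$ as follows.
\begin{itemize}
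\item Draw $W\sim P_t^{2n}$. Given $W$, draw the pairs $(Z_j,y_j)$ as before.
\item Set $\chi_j=1$ exactly when $y_j\in E$.
\item Let $\phi_W(z)$ be the average of $\phi([Z,z])$ over all subsamples $Z$ of $n-1$ records from $W$. Let $c$ be a multiple of $1/n$ nearest to $\E_{P_t}\phi_W$.
\item Give $\lambda$ the sign of $f'(t)$, and let $|\lambda|$ be a power of two in $[s\eta/20,\,s\eta/10]$.
\end{itemize}
Write $\E^*$ for expectation under this planted law. Note that $1/20\ge|\lambda|\ge\eta^2/(20\pi n)\ge2g$. The density of the planted law of all the random choices, relative to the original law, is therefore at most
\begin{equation}\label{eq:density}
|\cZ|^{2n}\cdot2^r\cdot(n+1)\cdot\frac2{|\lambda|}\ \le\ \frac{(n+1)|\cZ|^{2n}2^{\kappa n}}{g}.
\end{equation}

\paragraph{Two moments of $V$.}
Fix $z$. The $j$th summand in \eqref{eq:V} lies in $[0,\kappa]$, because $p^\kappa_{[Z_j,z]}\le\kappa p_{Z_j}$. The same inequality shows that its mean given $Z_j$ is $\int_Ep^\kappa_{[Z_j,z]}=\phi([Z_j,z])\le1$. Its second moment is thus at most $\kappa$. The summands are independent given $W$, so
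\[
\E^*[V(z)\mid W]=\phi_W(z)-c,\qquad\Var^*(V(z)\mid W)\le\kappa/r=1/n .
\]
Since $\E^*\phi_W=\phi_t$, the first identity and \eqref{eq:slope} give
\begin{equation}\label{eq:first}
\lambda\,\E^*(\E_P-\E_Q)V=\frac{\lambda f'(t)}n\ge\frac{|\lambda|\,\eta}{\pi ns}.
\end{equation}
Next, $\E_{P_t}(\phi_W-c)^2\le\Var_{P_t}(\phi_W)+1/(4n^2)$. Lemma~\ref{lem:pool} gives
\[
\E^*\E_{P_t}V^2\le\frac1n+\frac1{4n}+\frac1{4n^2}\le\frac3{2n},
\]
and consequently
\begin{equation}\label{eq:second}
\E^*(\E_P+\E_Q)V^2\le\frac3{2ns^2}.
\end{equation}

\paragraph{The gain.}
Clipping gives $|u-\lambda V|=(|\lambda V|-1)_+\le\lambda^2V^2/4$. Because $e^u\le1+u+u^2$ on $[-1,1]$, we have $\log\E_Qe^u\le\E_Qu+\lambda^2\E_QV^2$. Hence
\[
\Gamma_{P,Q}(u)\ge\lambda(\E_P-\E_Q)V-\tfrac54\lambda^2(\E_P+\E_Q)V^2 .
\]
Put $x=|\lambda|/s\in[\eta/20,\eta/10]$. By \eqref{eq:first} and \eqref{eq:second},
\[
\E^*\Gamma_{P,Q}(u)\ge\frac xn\Big(\frac\eta\pi-2x\Big)\ge\frac{\eta^2}{100n}=2g .
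\]
The middle expression is concave in $x$, so it suffices to check the last inequality at the two endpoints. Since $\Gamma_{P,Q}(u)\le2$, the event $\Gamma_{P,Q}(u)\ge g$ has planted probability at least $g/2$. Dividing by \eqref{eq:density} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding a record $z$ multiplies the posterior density by $Q_\theta(z)^\gamma$ and divides it by a posterior mean of the same quantity. Both lie in $[e^{-\epsilon},1]$. This proves Statement~1.

\paragraph{A consequence of the lemma.}
Call a pair $(P,Q)$ \emph{separated} if $\Delta_{\cA,\kappa}(P,Q)>\eta(\cA,\kappa)$ for some $\cA\in\cC$ and some $\kappa$. We claim that every separated pair satisfies
\begin{equation}\label{eq:key}
\int_{\{\Gamma_{P,Q}>0\}}e^{\gamma N\Gamma_{P,Q}(u)}\,\nu(du)\ \ge\ \frac{4e}\beta .
\end{equation}
Take such $\cA$ and $\kappa$. Put $H=n(\Lambda+\kappa)+k(\cA)+\log(1/\beta)$ and $g=\eta(\cA,\kappa)^2/(200n)$. Then $\gamma Ng\ge6H$. As $\Lambda\ge\log4$, we have $\gamma\le1$. So $g\ge1/N$ and $\log(2/g^2)\le2\Lambda$. Lemma~\ref{lem:tilt} and the definition of $\nu$ give
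\begin{align*}
-\log\nu\{\Gamma_{P,Q}\ge g\}
&\le k(\cA)+\kappa(n+1)\log2+2n\log|\cZ|+\log(n+1)+2\Lambda\\
&\le k(\cA)+4n\Lambda+3n\kappa .
\end{align*}
The logarithm of the integral in \eqref{eq:key} is therefore at least
\[
6H-k(\cA)-4n\Lambda-3n\kappa\ \ge\ 2\Lambda+\log(1/\beta)\ \ge\ \log(4e/\beta).
\]

\paragraph{The posterior sample and the data set.}
Fix $S$ of size $N$ and let $w(\theta)=\prod_{z\in S}Q_\theta(z)^\gamma$. By \eqref{eq:update}, $(N/(N+1))^N\ge1/e$ and $\gamma\le1$,
\[
w(\theta,u)\ge e^{-1}\,w(\theta)\exp\big(\gamma N\,\Gamma_{\hat S,Q_\theta}(u)\big).
\]
Let $B$ be the set of $\theta$ for which $(\hat S,Q_\theta)$ is separated. It is a countable union of open sets, hence measurable. On nonempty sequences $(\theta,u)$, the prior equals $\frac12\pi(d\theta)\nu(du)$. By \eqref{eq:key},
\[
\int w\,d\pi\ \ge\ \frac12\int_B\int w(\theta,u)\,\nu(du)\,\pi(d\theta)\ \ge\ \frac2\beta\int_Bw\,d\pi .
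\]
So $B$ has posterior probability at most $\beta/2$.

\paragraph{The data set and the population.}
Let $S\sim\cD^N$. For each fixed $u$,
\[
\E\,e^{N\Gamma_{\hat S,\cD}(u)}=\E\prod_{z\in S}\frac{e^{u(z)}}{\E_\cD e^u}=1 .
\]
Thus $\int e^{N\Gamma_{\hat S,\cD}}\,d\nu$ has mean one. If $(\hat S,\cD)$ is separated, this integral is at least $4e/\beta$, by \eqref{eq:key} and $\gamma\le1$. By Markov's inequality, that happens with probability at most $\beta/2$.

\paragraph{Conclusion.}
For any distributions $P,Q$ and any event $E$,
\[
\cA(P^n)(E)\le\cA_\kappa(P^n)(E)+\xi_\kappa(\cA,P)\le\cA(Q^n)(E)+\Delta_{\cA,\kappa}(P,Q)+\xi_\kappa(\cA,P).
\]
Taking $P=\hat S$ and $Q=Q_\theta$ gives Statement~2. Taking $P=\cD$ and $Q=Q_\theta$, and applying the triangle inequality for $\Delta_{\cA,\kappa}$ through $\hat S$, gives Statement~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cZ_1$ and $\cZ_2$ each have $K=\lfloor|\cZ|/2\rfloor$ elements. Put
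\[
M=\Big\lfloor\frac{n^2}{40000}\Big\rfloor,\qquad
m=\Big\lfloor\frac{\log J}{400\epsilon}\Big\rfloor,\qquad
R=2e^{2m\epsilon}\le2J^{1/200},\qquad
\tau=\frac1{50M}.
\]
The inequalities below that are asserted for large $C$ follow from $nT/\epsilon\le J^{1/C}$ and $200^C\le J\le2K+1$. We view a draw from the population as a uniform choice among the $2M$ positions of the list.

\paragraph{Proof of Statement 1.}
Let $\mu(Z)$ be the largest number of disjoint pairs of records in $Z$ that form edges of $G$. Adding a record changes $\mu$ by at most one. Add standard Laplace noise to $\mu(Z)$ and answer Yes if the result exceeds $3$. This is $1$-DP.

In the No case, $\mu=0$. In the Yes case, form six disjoint blocks of $\lceil30\sqrt M\rceil$ records, which uses at most $n$ records. Two given records occupy partner positions with probability $1/(2M)$, and these events are pairwise independent. The number of partner pairs in a block has mean at least $200$ and variance at most its mean. So it is zero with probability at most $1/200$. Hence $\mu\ge6$ with probability at least $0.97$. In either case the error probability is at most $0.03+e^{-3}/2<0.1$.

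\paragraph{A small family of functions.}
For Statement~2 we first prove the following claim. There is a family $\cF$ of functions $\cZ_1\times\cZ_2\to[0,1]$, depending only on the parameters above, with $\log|\cF|\le K^{3/2}$ and the following property. Take any $(\epsilon,\delta)$-private $T$-round posterior sampler, any $[0,1]$-valued function $\psi$ of its transcript, any $0\le i,j\le m$, and any data set $Z$ with $|Z|+i+j\le N$. Let $F(a,b)$ be the mean of $\psi$ when the input is $Z$ together with $i$ copies of $a$ and $j$ copies of $b$. Then $F$ is uniformly within $2\tau$ of a member of $\cF$.

Use the subscripts $0,a,b,ab$ for the four inputs in which neither, one or both groups of copies are added to $Z$. Put $\delta'=mR\delta$. By group privacy, any two of the four laws satisfy
\begin{equation}\label{eq:group}
P(E)\le(R/2)\,P'(E)+\delta'\quad\text{for all events }E .
\end{equation}
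This holds for the transcript, and also for each round given its history.

\paragraph{Clipping each round.}
Fix a history $h$, and let $P_0^h,P_a^h,P_b^h,P_{ab}^h$ be the laws of the next sample. Put $u_a=dP_a^h/dP_0^h$ and $v_b=dP_b^h/dP_0^h$. The loss is additive, so
\[
dP_{ab}^h/dP_0^h\ \propto\ u_av_b .
\]
This is the only place where we use the form \eqref{eq:ops}.

By \eqref{eq:group}, $P_0^h(u_a>R)\le\delta'$ and $P_0^h(u_a<1/R)\le2\delta'$, and likewise for $v_b$. Let $\bar u_a^h,\bar v_b^h$ be the two densities clipped to $[1/R,R]$, and let $B$ be the set where either is changed. Then $P_0^h(B)\le6\delta'$, and \eqref{eq:group} gives $P_{ab}^h(B)\le4R\delta'$. Define
\[
c_{ab}^h=\E_{P_0^h}[\bar u_a^h\bar v_b^h]\ge R^{-2},\qquad
d\bar P_{ab}^h=\frac{\bar u_a^h\bar v_b^h}{c_{ab}^h}\,dP_0^h .
\]
Then $\bar P_{ab}^h(B)\le6R^4\delta'$. The measures $P_{ab}^h$ and $\bar P_{ab}^h$ are proportional outside $B$, so their total variation distance is at most $10R^4\delta'$.

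Let $\bar P_{ab}$ be the law of the transcript generated by the clipped rounds. Coupling round by round gives $\TV(P_{ab},\bar P_{ab})\le10TR^4\delta'$. Writing $h_t$ for the history before round $t$, the density of $\bar P_{ab}$ with respect to $P_0$ is
\[
L_{ab}=\prod_{t=1}^T\frac{\bar u_a^{h_t}(\theta_t)\,\bar v_b^{h_t}(\theta_t)}{c_{ab}^{h_t}} .
\]
Applying \eqref{eq:group} to the event $\{L_{ab}>R\}$ gives $\E_{P_0}(L_{ab}-R)_+\le\TV(P_{ab},\bar P_{ab})+\delta'$. Hence, for large $C$,
\begin{equation}\label{eq:truncated}
\big|F(a,b)-\E_{P_0}[\psi\min\{L_{ab},R\}]\big|\le21\,TmR^5\delta\le\tau .
\end{equation}

\paragraph{Sampling and rounding.}
By Lemma~\ref{lem:sample}, there are $s=\lceil(2R/\tau)^2\log(2K)\rceil$ transcripts over which the average of $\psi\min\{L_{ab},R\}$ is within $\tau/2$ of its mean under $P_0$, for all $K^2$ pairs $(a,b)$.

Put $\sigma=\tau/(24TR)$. Consider each of the $sT$ histories $h$ in these transcripts. By the same lemma, there are $s'=\lceil R^8\sigma^{-2}\log(2K)\rceil$ points over which the average of $\bar u_a^h\bar v_b^h$ is within $\sigma R^{-2}$ of $c_{ab}^h$, for all $(a,b)$. Replace $c_{ab}^h$ by this average. Its logarithm changes by at most $2\sigma$.

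Next, round the values of $\bar u_a^h$ and $\bar v_b^h$ at all the selected points to integer powers of $e^\sigma$. In total, $\log L_{ab}$ changes by at most $6T\sigma$. The map $x\mapsto\min\{e^x,R\}$ is $R$-Lipschitz, so $\min\{L_{ab},R\}$ changes by at most $\tau/4$. Rounding the $s$ values of $\psi$ down to multiples of $\sigma$ costs at most another $\tau/4$. Finally, clip the resulting function to $[0,1]$. By \eqref{eq:truncated}, it is within $2\tau$ of $F$.

This function is given by a fixed formula in at most $2KsT(s'+1)+s$ numbers, each from a fixed set of size $O(R/\sigma)$. Let $\cF$ be the set of all such functions. For large $C$,
\[
\log|\cF|=O\big(KR^{12}T^3M^4\log^3K\big)\le K^{3/2}.
\]
This proves the claim.

\paragraph{Choosing the graph.}
Let $G$ be a list of $|G|=\lfloor K^2/(20M^2)\rfloor$ independent uniform pairs from $\cZ_1\times\cZ_2$. For large $C$ we have $|G|\tau^2\ge K^2/(10^5M^4)\ge K^{3/2}$. By Lemma~\ref{lem:sample}, we can fix $G$ so that the average of each member of $\cF$ over $G$ is within $\tau$ of its average over all pairs. For every function $F$ in the claim, the two averages then differ by at most $5\tau$. This choice of $G$ does not depend on the sampler.

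\paragraph{Proof of Statement 2.}
Suppose that $N\le Mm/4$, and let $\psi$ be the probability of answering Yes given the transcript. For $0\le l\le M$, define an experiment in which the pairs $(a_i,b_i)$ are independent. The first $l$ are uniform entries of $G$, and the others are uniform in $\cZ_1\times\cZ_2$. Let $\rho_l$ be the probability of answering Yes on $N$ draws from this population.

The number of times that each of the $2M$ positions is drawn is independent of the pairs. Some position is drawn more than $m$ times with probability at most $2M(e/8)^m$, which is at most $1/20$ for large $C$. Condition on counts that are all at most $m$. Experiments $l-1$ and $l$ differ only in the law of $(a_l,b_l)$. Given the other pairs, the probability of answering Yes is a function $F(a_l,b_l)$ as in the claim. So each step changes that probability by at most $5\tau$, and
\[
|\rho_M-\rho_0|\le5\tau M+1/20=0.15 .
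\]
Experiment $M$ is always in the Yes case. Experiment $0$ is in the No case except with probability at most $M^2|G|/K^2\le1/20$. A sampler that succeeds with probability $2/3$ would therefore have $\rho_M-\rho_0\ge1/3-1/20>0.15$, a contradiction. Hence $N>Mm/4\ge n^2\log J/(C\epsilon)$ for large $C$.
\end{proof}

\section{Technical lemmas}

\begin{lemma}[Variance after averaging over a pool]\label{lem:pool}
Let $\phi:\cZ^n\to[0,1]$ be symmetric and let $W\sim P^{2n}$. Let $\phi_W(z)$ be the average of $\phi([Z,z])$ over all subsamples $Z$ of $n-1$ records from $W$. Then $\E_W\Var_{z\sim P}\,\phi_W(z)\le1/(4n)$.
\end{lemma}
\begin{proof}
The Hoeffding decomposition under $P^n$ reads $\phi(z_1,\dots,z_n)=\sum_{I\subseteq\{1,\dots,n\}}\phi^{(|I|)}(z_I)$. For $j\ge1$, the function $\phi^{(j)}$ is symmetric and has mean zero in each argument. Terms with different index sets are orthogonal. With $v_j=\E(\phi^{(j)})^2$, this gives $\sum_{j\ge1}\binom njv_j=\Var\,\phi\le1/4$.

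A random subsample contains $j$ given positions of $W$ with probability $\omega_j=\binom{n-1}j/\binom{2n}j\le2^{-j}$. Therefore
\[
\phi_W(z)-\E_P\phi_W=\sum_{j=0}^{n-1}\omega_j\sum_{I\subseteq\{1,\dots,2n\},\,|I|=j}\phi^{(j+1)}(W_I,z).
\]
By orthogonality, the second moment of this expression is
\[
\sum_{j=0}^{n-1}\omega_j^2\binom{2n}jv_{j+1}
=\frac1n\sum_{j=0}^{n-1}(j+1)\,\omega_j\binom n{j+1}v_{j+1}\le\frac1{4n},
\]
because $(j+1)2^{-j}\le1$.
\end{proof}

\begin{lemma}[Simultaneous approximation by a sample]\label{lem:sample}
Let $f_1,\dots,f_q$ take values in $[0,B]$, and suppose that $2q\exp(-2s\alpha^2/B^2)<1$. Draw $s$ independent points from a distribution $P$. With positive probability, the sample average of every $f_i$ is within $\alpha$ of $\E_Pf_i$.
\end{lemma}
\begin{proof}
Apply Hoeffding's inequality to each function and take a union bound.
\end{proof}

\end{document}
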